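\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{times}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{array}
\usepackage{hyperref}

\allowdisplaybreaks

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}

\newcommand{\minpot}{\textsc{Min Potential}}
\newcommand{\mincost}{\textsc{Min Social Cost}}
\newcommand{\clique}{\textsc{Clique}}
\newcommand{\pack}{\mathsf{Pack}}
\newcommand{\SC}{\mathrm{SC}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\last}{\mathrm{last}}

\title{Approximating Rosenthal's Potential in Bounded-Size\\ Congestion Games with Non-Increasing Latencies}
\author{Claude}
\date{Autonomous unpublished manuscript}

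\begin{document}

\maketitle

\begin{abstract}
Congestion games with non-increasing latencies describe players who gain from sharing resources. The approximability of the minimum of Rosenthal's potential is known when every strategy is a single resource, and was left open for larger strategies. We treat every fixed size $k\ge 2$ and every class of non-increasing latencies, with strategies listed explicitly. We define a quantity $\rho$, depending on the class, on $k$ and on the number $n$ of players, and give a polynomial-time $12k^2\rho$-approximation algorithm. For arbitrary non-increasing latencies $\rho=\Theta(n^{1-1/k})$, and for fair cost sharing $\rho=\Theta(n^{1-1/k}/\log n)$. Under a mild computability condition on the class, no polynomial-time algorithm achieves ratio $\rho/n^{\epsilon}$ for any $\epsilon>0$, unless W[1] has randomized fixed-parameter algorithms. Under the Strongish Planted Clique Hypothesis, none achieves ratio $o(\rho)$.
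\end{abstract}

\section{Introduction}

In a congestion game, each of $n$ players chooses a set of resources and pays the sum of their latencies, the latency of a resource being a function of the number of its users. Increasing latencies describe roads and servers. Non-increasing ones describe economies of scale, the standard example being fair cost sharing, where the price of a resource is split evenly among its users \cite{ADKTWR08}.

Rosenthal \cite{R73} associated with each of these games a potential function whose local minima are the pure Nash equilibria. Its global minimum matters most when latencies decrease. In fair cost sharing, an equilibrium can cost $n$ times the social optimum, while a potential minimizer is within a factor $H_n=\Theta(\log n)$ of it \cite{ADKTWR08}. Approximate minimizers are useful as well: selfish moves never raise the potential, and the potential bounds the social cost from above, so a state of low potential limits the cost of everything the players may do afterwards.

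Bil\`o {\em et al.} \cite{BFGTV24} studied the problem of minimizing the potential, called \minpot, as a function of the {\em size} of the game, that is, the largest cardinality of a strategy. For non-decreasing latencies and unrestricted size, they obtained the optimal approximation ratio from a theorem of Paccagnan and Gairing \cite{PG21}, which expresses it by one formula valid for every class of latencies. For non-increasing latencies, they proved that the optimal ratio is $H_n$ at size one, and asked what can be achieved at larger sizes.

We answer this question with a formula that covers every size $k\geq 2$ and every class of non-increasing latencies.

\paragraph*{Our contribution.}
For a latency function $\ell$, let $\tilde\ell(x):=\frac1x\sum_{j=1}^x\ell(j)$. For a class $\LL$ of non-increasing latencies, let
\begin{equation}\label{eq:rho}
\rho_k(\tilde\LL,n):=\sup_{\ell\in\LL}\ \max\left\{\frac{\tilde\ell(x)}{\tilde\ell(y)}\ :\ x,y\in\mathbb{N},\ 1\le x\le y\le x^{1/k}\,n^{1-1/k}\right\}.
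\end{equation}
For every fixed $k\ge2$, we prove the following about games of size at most $k$ with latencies in $\LL$ and explicitly listed strategies.
\begin{itemize}
\item \minpot\ has a $12k^2\rho_k(\tilde\LL,n)$-approximation algorithm (Theorem~\ref{thm:alg}). The algorithm is combinatorial and does not depend on $\LL$.
\item If $\LL$ satisfies a mild computability condition, then ratio $\rho_k(\tilde\LL,n)/n^\epsilon$ is unachievable in polynomial time for every $\epsilon>0$, unless W[1] has randomized fixed-parameter algorithms (Theorem~\ref{thm:w1}).
\item Under the Strongish Planted Clique Hypothesis \cite{MRS21}, ratio $o(\rho_k(\tilde\LL,n))$ is unachievable in polynomial time (Theorem~\ref{thm:spch}).
\end{itemize}
Both lower bounds hold even if all resources have the same latency function. The first rests on a worst-case assumption and is informative when \eqref{eq:rho} grows polynomially. The second rests on an average-case assumption and is informative whenever \eqref{eq:rho} is unbounded. Table~\ref{tab:summ} lists some values. In particular, passing from size one to size two takes the optimal ratio from logarithmic to about $\sqrt n$.

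\renewcommand{\arraystretch}{1.3}
\begin{table}[ht]
\begin{center}
\begin{tabular}{|l||l|}
\hline
class $\LL$ (with $c>0$ depending on the resource) & $\rho_k(\tilde\LL,n)$ \\
\hline\hline
all non-increasing latencies & $\Theta(n^{1-1/k})$\\
\hline
fair cost sharing, $\ell(x)=c/x$ & $\Theta(n^{1-1/k}/\log n)$\\
\hline
$\ell(x)=c/\lceil x^{\beta}\rceil$, for a fixed rational $\beta\in(0,1)$ & $\Theta(n^{\beta(1-1/k)})$\\
\hline
$\ell(x)=c/\lceil\log_2(x+1)\rceil$ & $\Theta(\log n)$\\
\hline
\end{tabular}
\caption{\label{tab:summ} The approximation factor of \minpot\ for fixed size $k\ge2$ (Proposition~\ref{prop:values}). It is optimal up to $n^\epsilon$ under the assumption of Theorem~\ref{thm:w1}, and up to a constant under that of Theorem~\ref{thm:spch}.}
\end{center}
\end{table}

The main technical step is the gap theorem behind the first lower bound (Theorem~\ref{thm:gap}). It turns an instance of exact parameterized \clique\ into a graph with $q$ colours that either has a clique meeting all colours, or is so sparse that every set of at most $q$ vertices contains a vertex adjacent to at most $q^\epsilon$ colours within the set. The proof is self-contained and does not use the PCP theorem.

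The three results carry over to the minimization of the social cost, provided that the total cost of a resource does not decrease with its congestion. For fair cost sharing, we also obtain an initial state from which every sequence of improving moves stays within a factor $\mathcal{O}(n^{1-1/k})$ of the social optimum (Section~\ref{sec:values}).

\paragraph*{Further related work.}
Exact algorithms for \minpot\ with non-decreasing latencies appear in \cite{BFGTV24,FPT04,KS21}. With {\em fixed charges}, meaning that $\ell(x)=0$ for $x\ge2$, the size-two case contains the \textsc{Min-Rep} problem, whose approximability has mostly been studied in terms of the number of resources \cite{CHK11}. In terms of the number of players, the closest results concern \textsc{Directed Steiner Network} with $n$ demand pairs, whose lower bounds come from instances of the same kind. That problem has an $n^{1/2+\epsilon}$-approximation \cite{CEGS11}. Dinur and Manurangsi \cite{DM18} excluded ratio $n^{1/4-o(1)}$ under the Exponential Time Hypothesis. The revised version of \cite{M17} reports that this hypothesis and its gap version have been refuted, and we use neither. Manurangsi, Rubinstein and Schramm \cite{MRS21} excluded ratio $o(\sqrt n)$ under the Strongish Planted Clique Hypothesis. Theorem~\ref{thm:spch} uses their graphs, and its special case of fixed charges and $k=2$ is essentially theirs. Reductions from parameterized \clique\ have recently given inapproximability results for Steiner tree problems \cite{GST26}.

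Our algorithm is related to the recursive greedy method of Charikar {\em et al.} \cite{CCC99}, and the passage from $\ell$ to $\tilde\ell$ is taken from \cite{BFGTV24}. The gap theorem borrows low-degree extensions, curves and vanishing polynomials from the theory of probabilistically checkable proofs \cite{ALMSS98,BS08}, together with the comparison of rows and columns of a bivariate polynomial \cite{PS94}. Algebraic graphs with small common neighbourhoods were brought into parameterized reductions by Lin \cite{L18}, and Chalermsook {\em et al.} \cite{CCK17} sampled vertices at random to destroy bicliques.

\section{Preliminaries}\label{sec:prelim}

\noindent{\bf Mathematical definitions.}
We write $[n]:=\{1,\dots,n\}$ and $H_n:=\sum_{j\in[n]}1/j$; $\log$ is the logarithm in base two. A {\em share function} is a positive function $h$ on the positive integers such that $h(x)$ is non-increasing and $x\,h(x)$ is non-decreasing. Equivalently,
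\begin{equation}\label{eq:share}
h(x)\le\max\{1,y/x\}\cdot h(y)\qquad\text{for all }x,y\geq 1.
\end{equation}
For $k\ge2$, let $\rho_k(h,n)$ be the maximum of $h(x)/h(y)$ over the integers $1\le x\le y\le x^{1/k}n^{1-1/k}$. These constraints imply $y\le n$, and $\rho_k(h,n)$ is non-decreasing in $n$. For a class of share functions, $\rho_k$ denotes the supremum over the class.

\bigskip

\noindent{\bf The model.}
A congestion game has a set $N$ of $n$ players and a set $R$ of $m$ resources. Player $i$ has a non-empty, explicitly listed family $S_i$ of strategies, which are non-empty subsets of $R$. The {\em size} of the game is the largest cardinality of a strategy. Resource $r$ has a latency function $\ell_r$, given by its values on $[n]$. Throughout the paper, latencies are non-increasing, take non-negative rational values, and satisfy $\ell_r(1)>0$. A {\em state} $\bs=(\bs_i)_{i\in N}$ assigns a strategy to each player, and the {\em congestion} $n_r(\bs)$ counts the players whose strategy contains $r$. The cost of player $i$ is $\sum_{r\in\bs_i}\ell_r(n_r(\bs))$, and the {\em social cost} $\SC(\bs)$ is the sum of the players' costs.

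\bigskip

\noindent{\bf Improving moves and potential function.}
An {\em improving move} is a change of strategy by one player that lowers her cost. Rosenthal's potential $\Phi(\bs):=\sum_{r\in R}\sum_{j=1}^{n_r(\bs)}\ell_r(j)$ drops by the same amount \cite{R73}. Given share functions $(h_r)_{r\in R}$, put
\[
\Psi(\bs):=\sum_{r:\,n_r(\bs)\geq 1}n_r(\bs)\,h_r(n_r(\bs))=\sum_{i\in N}\sum_{r\in\bs_i}h_r(n_r(\bs)).
\]
Each $\tilde\ell_r$ is a share function, and $\Psi=\Phi$ when $h_r=\tilde\ell_r$. With $\tilde\LL:=\{\tilde\ell:\ell\in\LL\}$, our notation agrees with \eqref{eq:rho}.

\bigskip

\noindent{\bf Problem statement.}
\minpot\ and \mincost\ ask for a state minimizing $\Phi$ and $\SC$, respectively. An {\em $\alpha(n)$-approximation algorithm} runs in polynomial time and returns, on games with $n$ players, a state of value at most $\alpha(n)$ times the optimum. Our lower bounds hold even if this guarantee is required only for sufficiently large $n$.

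For fixed $k$, a class $\LL$ is {\em effective} if, in time polynomial in $n$, one can compute the values on $[n]$ of some $\ell\in\LL$ with $\rho_k(\tilde\ell,n)\ge\rho_k(\tilde\LL,n)/2$. All the classes in Table~\ref{tab:summ} are effective.

\bigskip

\noindent{\bf Complexity assumptions.}
\clique\ asks whether a graph with $\nu$ vertices has a clique of size $\kappa$. It is W[1]-complete with parameter $\kappa$. Thus, W[1] has {\em randomized fixed-parameter algorithms} if and only if \clique\ has a bounded-error algorithm running in time $f(\kappa)\,\nu^{\mathcal{O}(1)}$ for some computable $f$.

The {\em Strongish Planted Clique Hypothesis} (SPCH) \cite{MRS21} says that detecting a planted clique takes time $\nu^{\Omega(\log\nu)}$. We use it with a fixed constant in the exponent: there are $\delta\in(0,1/2)$ and $\eta>0$ such that no randomized algorithm running in time $\mathcal{O}(\nu^{\eta\log\nu})$ distinguishes, for all large $\nu$ and with success probability at least $2/3$ in each case, the random graph $G(\nu,1/2)$ from the same graph with a planted clique of size $\lceil\nu^\delta\rceil$.

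\section{Approximating \minpot\ with non-increasing latencies}\label{sec:alg}

This section is devoted to the upper bound.

\begin{theorem}\label{thm:alg}
For every fixed $k\ge2$ and every class $\LL$ of non-increasing latencies, \minpot\ has a $12k^2\rho_k(\tilde\LL,n)$-approximation algorithm on games of size at most $k$ with latencies in $\LL$.
\end{theorem}

We work with arbitrary share functions $(h_r)_{r\in R}$ and approximate $\Psi$ within $12k^2\rho$, where $\rho:=\max_{r}\rho_k(h_r,n)$.

\subsection{The algorithm}

For a price $\tau\ge0$, let $t_r(\tau):=|\{j\in[n]:h_r(j)>\tau\}|$. As soon as $r$ has more than $t_r(\tau)$ users, the share of each of them is at most $\tau$. The procedure $\pack_\tau(K,U)$ receives a set $K$ of resources, regarded as already paid for, and a set $U$ of players. It returns a subset of $U$ whose members are labelled with strategies.
\begin{enumerate}
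\item Let $B$ be the set of players $i\in U$ with $K\in S_i$, each labelled $K$.
\item If $|K|<k$, consider the resources $r\in R\setminus K$ one at a time. Compute $B_r:=\pack_\tau(K\cup\{r\},U\setminus B)$. If $|B_r|>t_r(\tau)$, {\em accept} $B_r$ and add it to $B$ with its labels. Otherwise discard it.
\item Return $B$.
\end{enumerate}
By induction, the label of a returned player is one of her strategies and contains $K$. Moreover, every resource $r\notin K$ that occurs in a returned label occurs in the labels of more than $t_r(\tau)$ returned players.

The algorithm starts with $U=N$ and goes through the values $\tau\in\{h_r(j):r\in R,\ j\in[n]\}$ in increasing order. For each of them, it repeatedly calls $\pack_\tau(\emptyset,U)$, assigns the returned players to their labels and removes them from $U$, until a call returns the empty set. There are at most $nm+n$ such calls, each making $\mathcal{O}(m^k)$ recursive calls, so the running time is polynomial for fixed $k$.

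\subsection{Analysis of the approximation factor}

Fix a state $\bs^*$ minimizing $\Psi$ and order the resources by non-increasing congestion in $\bs^*$, breaking ties arbitrarily. A {\em prefix} of a strategy is an initial segment of it in this order. Let $N_K$ be the set of players $i$ for which $K$ is a prefix of $\bs_i^*$, and let $\mathcal{P}$ be the family of non-empty sets $K$ with $N_K\ne\emptyset$. Write $\last(K)$ for the last element of $K$. The sets in $\mathcal P\cup\{\emptyset\}$ form a tree with root $\emptyset$, where the parent of $K$ is $K\setminus\{\last(K)\}$. For $K\in\mathcal P$, define
\[
\mu_K(\tau):=\min\{|N_K|,\ t_{\last(K)}(\tau)\}.
\]
For any node $K$, let $M_K(\tau)$ be the sum of $\mu_{K'}(\tau)$ over the proper descendants $K'$ of $K$.

\begin{lemma}\label{lem:pack}
For every node $K$ and every $U\subseteq N$, the set $B=\pack_\tau(K,U)$ satisfies
\[
|U\cap N_K|\le(k-|K|+1)\,|B|+k\,M_K(\tau).
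\]
\end{lemma}
\begin{proof}
We use induction from the leaves. Every $i\in U$ with $\bs_i^*=K$ enters $B$ in Step~1. Hence each player of $(U\setminus B)\cap N_K$ belongs to $N_{K'}$ for some child $K'=K\cup\{r\}$ of $K$. The call that computed $B_r$ received a superset of $U\setminus B$, so the induction hypothesis gives
\[
|(U\setminus B)\cap N_{K'}|\le(k-|K|)\,|B_r|+k\,M_{K'}(\tau).
\]
If $B_r$ was discarded, then $|B_r|\le t_r(\tau)$. Since the left-hand side is also at most $|N_{K'}|$, it is then at most $k\mu_{K'}(\tau)+kM_{K'}(\tau)$. The accepted sets $B_r$ are disjoint subsets of $B$. Summing over the children yields $|(U\setminus B)\cap N_K|\le(k-|K|)|B|+kM_K(\tau)$, and it remains to add $|B|$.
\end{proof}

\begin{lemma}\label{lem:cost}
The algorithm assigns every player, and the resulting state $\bs$ satisfies
\[
\Psi(\bs)\le k^2\sum_{K\in\mathcal P}\ \sum_{j=1}^{|N_K|}h_{\last(K)}(j).
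\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:pack} with $K=\emptyset$ and $B=\emptyset$, at most $kM_\emptyset(\tau)$ players remain after price $\tau$ has been processed. At the largest price all $t_r(\tau)$ vanish, so nobody remains.

Let $\tau_i$ be the price at which player $i$ is assigned. Every $r\in\bs_i$ has $n_r(\bs)>t_r(\tau_i)$, whence $\Psi(\bs)\le k\sum_i\tau_i$. The bound $|\{i:\tau_i>\tau\}|\le kM_\emptyset(\tau)$ holds for every real $\tau\ge0$. Indeed, both sides are constant from one processed price up to the next, and below the first price we have $M_\emptyset(\tau)=\sum_{K\in\mathcal P}|N_K|\ge n$. Therefore
\[
\sum_{i\in N}\tau_i=\int_0^\infty|\{i:\tau_i>\tau\}|\,d\tau\le k\sum_{K\in\mathcal P}\int_0^\infty\mu_K(\tau)\,d\tau .
\]
As $\mu_K(\tau)$ counts the indices $j\le|N_K|$ with $h_{\last(K)}(j)>\tau$, the last integral equals $\sum_{j=1}^{|N_K|}h_{\last(K)}(j)$.
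\end{proof}

In this bound, the users of a resource are split according to their prefix, and each part pays separately. The order was chosen so that a heavily used resource is split into few parts.

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Fix a resource $r$ with $y:=n_r(\bs^*)\ge1$, and let $x_1,\dots,x_J$ be the numbers $|N_K|$ for the sets $K\in\mathcal P$ with $\last(K)=r$. They sum to $y$. The total congestion is at most $kn$, so at most $kn/y$ resources precede $r$. Each $K\setminus\{r\}$ consists of at most $k-1$ of them. Summing $(y/n)^{|A|}$ over all sets $A$ of resources preceding $r$, we get
\[
J\,(y/n)^{k-1}\le(1+y/n)^{kn/y}\le e^k .
\]
By concavity, it follows that
\begin{equation}\label{eq:parts}
\sum_{a\in[J]}x_a^{1-1/k}\le J^{1/k}y^{1-1/k}\le e\,n^{1-1/k}.
\end{equation}
For $j\in[n]$, let $z:=\lfloor j^{1/k}n^{1-1/k}\rfloor\ge j$. The definition of $\rho$ and \eqref{eq:share} give
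\[
h_r(j)\le\rho\,h_r(z)\le\rho\left(1+\frac{2y}{j^{1/k}n^{1-1/k}}\right)h_r(y).
\]
Since $k\ge2$, we have $\sum_{j\le x}j^{-1/k}\le2x^{1-1/k}$. Together with \eqref{eq:parts}, this yields
\[
\sum_{a\in[J]}\sum_{j=1}^{x_a}h_r(j)\le\rho\left(y+\frac{4y}{n^{1-1/k}}\sum_{a\in[J]}x_a^{1-1/k}\right)h_r(y)\le(1+4e)\,\rho\,y\,h_r(y).
\]
We sum over $r$ and apply Lemma~\ref{lem:cost}. As $1+4e<12$, we obtain $\Psi(\bs)\le12k^2\rho\,\Psi(\bs^*)$.
\end{proof}

\begin{remark}
Lemma~\ref{lem:cost} also holds for $k=1$. By \eqref{eq:share}, $\sum_{j\le y}h(j)\le H_y\cdot y\,h(y)$, so the same algorithm recovers the ratio $H_n$ of \cite{BFGTV24} for singleton games.
\end{remark}

\section{Hardness of approximating \minpot}\label{sec:hard}

We first reduce a gap problem on coloured graphs to \minpot. We then show that the gap problem is hard, and derive the lower bounds.

\subsection{Coloured graphs versus \minpot}

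Consider a graph whose vertices are coloured from a palette of $q$ colours. We call it {\em full} if it has a clique containing a vertex of each colour. For $D\geq 1$, we call it {\em $D$-sparse} if every non-empty set of at most $q$ vertices contains a vertex whose neighbours in that set have at most $D$ distinct colours.

\begin{lemma}\label{lem:game}
Fix $k\ge2$. Given a $q$-coloured graph $G$, a positive integer $n\le q/k$ and the values on $[n]$ of a share function $h$, one can compute in polynomial time a number $\theta>0$ and a game of size at most $k$, with between $n/2^k$ and $n$ players and share function $h$ on every resource, such that:
(i) if $G$ is full, then some state has $\Psi\le\theta$;
(ii) if $G$ is $D$-sparse, then every state has
\[
\Psi\ge\frac{\rho_k(h,n)}{k(2D)^{k-1}}\cdot\theta .
\]
\end{lemma}
\begin{proof}
Let $(x,y)$ attain $\rho_k(h,n)$, and put $u:=\lfloor(n/x)^{1/k}\rfloor\geq 1$. Choose disjoint sets $I_1,\dots,I_k$ of $u$ colours each. Every vertex of $G$ is a resource. For each tuple in $I_1\times\dots\times I_k$, create a group of $x$ players and one more resource, private to the group. A member of the group may choose the private resource alone, or any $k$-clique of $G$ having the colours of the tuple. The number of players is $n':=xu^k\in[n/2^k,n]$. Set $\theta:=k2^{k-1}n'h(y)$.

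If $G$ is full, fix a clique with one vertex of each colour and let everybody choose a subset of it. Each used resource has congestion $xu^{k-1}\ge x^{1/k}n^{1-1/k}/2^{k-1}\ge y/2^{k-1}$. By \eqref{eq:share}, its share is at most $2^{k-1}h(y)$, which proves (i).

Now let $G$ be $D$-sparse and take any state. At most $kn\le q$ vertices are used. By repeatedly removing a vertex, we can order them so that the later neighbours of each vertex have at most $D$ colours. Charge each player to the first vertex of her clique, or to the private resource if she uses it. A group is determined by its $k$ colours, so the players charged to one resource come from at most $D^{k-1}$ groups. A resource with $a\geq 1$ charged players thus has $a\le xD^{k-1}$. It has at least $a$ users, so by \eqref{eq:share} it contributes at least $a\,h(a)\ge a\,h(x)/D^{k-1}$ to $\Psi$. Hence $\Psi\ge n'h(x)/D^{k-1}$, which is (ii).
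\end{proof}

\subsection{A gap theorem from \clique}

\begin{theorem}\label{thm:gap}
For every integer constant $c\ge1$, there is a randomized polynomial-time algorithm with the following behaviour. It receives a graph $\Gamma$ with a sufficiently large number $\nu$ of vertices and an integer $2\le\kappa\le\lambda^{1/24}$, where $\lambda:=\lceil\log\nu\rceil$. It returns a $q$-coloured graph $G$, with $\lambda^c\le q<2\lambda^c$, such that with probability $1-o(1)$:
(i) if $\Gamma$ has a $\kappa$-clique, then $G$ is full;
(ii) otherwise, $G$ is $\lambda^2$-sparse.
\end{theorem}

The proof has three steps. We encode a clique by a bivariate polynomial, build a graph from rows and columns of such polynomials, and keep a random subset of its vertices. Let $q$ be the power of two in $[\lambda^c,2\lambda^c)$, and set
\[
b:=\lceil\lambda^{1/8}\rceil,\qquad d:=\lceil\lambda/\log b\rceil,\qquad w:=2b\kappa^3,\qquad\Delta:=dw^2 .
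\]
Let $\FF$ be the field with $q$ elements and $\KK$ its extension of degree $\lceil3d/w\rceil$. For large $\nu$, we have $q\ge\max\{b,\kappa^2\}$, $d\le\lambda$ and $w\le4\lambda^{1/4}$. Since $d=\mathcal{O}(\lambda/\log\lambda)$ and $\log q=\mathcal{O}(c\log\lambda)$, we also have
\begin{equation}\label{eq:field}
\log|\KK|\ge\frac{3d\log b}{w}\ge\frac34\lambda^{3/4}
\qquad\text{and}\qquad
|\KK|^w\le q^{3d+w}=\nu^{\mathcal{O}(c)}.
\end{equation}
In particular, both fields can be constructed in polynomial time by exhaustive search.

\paragraph*{Step 1: encoding a clique.}
Fix $\Omega\subseteq\FF$ with $|\Omega|=b$, and identify the vertices of $\Gamma$ with distinct points of $\Omega^d$. Let $A$ be the polynomial over $\FF$ in $2d$ variables, of degree less than $b$ in each, that equals $0$ at pairs of adjacent vertices and $1$ at all other points of $\Omega^d\times\Omega^d$. It can be evaluated in polynomial time by interpolation.

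Choose distinct elements $a_1,\dots,a_\kappa\in\FF$, and distinct elements $p_{ij}\in\FF$ for $1\le i<j\le\kappa$. Let $\sigma_0(X):=X$, and let $\sigma_1,\sigma_2\in\FF[X]$ have degree less than $\kappa^2$ and satisfy $\sigma_1(p_{ij})=a_i$ and $\sigma_2(p_{ij})=a_j$. Put $Z_1:=\prod_i(X-a_i)$ and $Z_2:=\prod_{i<j}(X-p_{ij})$.

A {\em row} is a polynomial in $\KK[Y]$ of degree less than $w$. The rows form a vector space of dimension at least $3d$ over $\FF$, so we can fix a surjective $\FF$-linear map $f\mapsto(V(f),Q(f),W(f))$ from rows to $(\FF^d)^3$. A triple of rows $(f_0,f_1,f_2)$ is {\em valid} for $t\in\FF$ if
\begin{align*}
\prod_{\omega\in\Omega}\big(V_j(f_0)-\omega\big)&=Z_1(t)\,Q_j(f_0)\quad\text{for all }j\in[d],\\
A\big(V(f_1),V(f_2)\big)&=Z_2(t)\sum_{j\in[d]}t^{(j-1)w}\,W_j(f_0).
\end{align*}
A {\em table} is a polynomial $P\in\KK[X,Y]$ of degree less than $w$ in each variable. It {\em passes} $t\in\FF$ if the triple $\big(P(\sigma_i(t),Y)\big)_{i=0,1,2}$ is valid for $t$.

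\begin{lemma}\label{lem:table}
If $\Gamma$ has a $\kappa$-clique, then some table passes every $t\in\FF$. Otherwise, every table passes at most $\Delta$ elements of $\FF$.
\end{lemma}
\begin{proof}
Write a table as $P=\sum_{i<w}X^iP_i(Y)$ and put $\hat V:=\sum_{i<w}X^iV(P_i)$. This is a $d$-tuple of polynomials in $\FF[X]$ of degree less than $w$, and $V(P(t,Y))=\hat V(t)$ for all $t\in\FF$ by linearity. Define $\hat Q$ and $\hat W$ in the same way. By surjectivity, any three such tuples arise from some table. The table passes $t$ exactly when the following equations hold at $X=t$:
\begin{align}
\prod_{\omega\in\Omega}(\hat V_j-\omega)&=Z_1\,\hat Q_j\quad\text{for all }j\in[d],\label{eq:grid}\\
A(\hat V\circ\sigma_1,\hat V\circ\sigma_2)&=Z_2\sum_{j\in[d]}X^{(j-1)w}\,\hat W_j.\label{eq:edge}
\end{align}

Given a clique $v_1,\dots,v_\kappa$, choose $\hat V$ of degree less than $\kappa$ with $\hat V(a_i)=v_i$. The left-hand side of \eqref{eq:grid} vanishes at every $a_i$ and has degree less than $b\kappa\le w$. Dividing it by $Z_1$ defines $\hat Q_j$. The left-hand side of \eqref{eq:edge} vanishes at every $p_{ij}$ and has degree less than $2db\kappa^3=dw$. Dividing it by $Z_2$, and cutting the coefficients of the quotient into $d$ blocks of length $w$, defines $\hat W$. The corresponding table passes every $t$.

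Conversely, for an arbitrary table, the two sides of \eqref{eq:grid} have degree at most $bw$ and $\kappa+w$, and those of \eqref{eq:edge} have degree at most $2dbw\kappa^2$ and $\kappa^2+dw$. All four numbers are at most $\Delta$. So, if the table passes more than $\Delta$ elements, the equations are polynomial identities. Evaluating \eqref{eq:grid} at $a_i$ shows that $\hat V(a_i)\in\Omega^d$. Evaluating \eqref{eq:edge} at $p_{ij}$ then shows that $\hat V(a_i)$ and $\hat V(a_j)$ are adjacent vertices. Hence $\Gamma$ has a $\kappa$-clique.
\end{proof}

\paragraph*{Step 2: rows against columns.}
Fix a map $\chi:\KK\to\FF$ that takes every value $|\KK|/q$ times. We define a graph $G^*$ with palette $\FF$. Its vertices are the tuples $(z,g,f_0,f_1,f_2)$, where $z\in\KK$, the {\em column} $g\in\KK[X]$ has degree less than $w$, and $(f_0,f_1,f_2)$ is a triple of rows valid for $t:=\chi(z)$. The colour of this vertex is $t$. It is adjacent to a vertex $(z',g',f_0',f_1',f_2')$ of colour $t'$ if $t\ne t'$ and
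\begin{equation}\label{eq:adj}
f_i(z')=g'(\sigma_i(t))\quad\text{and}\quad f_i'(z)=g(\sigma_i(t'))\qquad\text{for }i=0,1,2 .
\end{equation}
The graph has at most $|\KK|^{5w}$ vertices, so by \eqref{eq:field} it can be built in polynomial time.

\begin{lemma}\label{lem:common}
If $\Gamma$ has no $\kappa$-clique, then any $\Delta+1$ vertices of $G^*$ with distinct colours include a non-empty set of at most $w+1$ vertices having fewer than $w$ common neighbours.
\end{lemma}
\begin{proof}
Take $w$ of the given vertices, say $v^1,\dots,v^w$, and use superscripts for their components and colours. Interpolation in $X$ gives a table $P$ with $P(t^j,Y)=f_0^j$ for all $j\in[w]$. By Lemma~\ref{lem:table}, $P$ fails to pass the colour $t^*$ of some given vertex $v^*$. The rows of $v^*$ are valid for $t^*$, so for some $i^*\in\{0,1,2\}$ the row
\[
E(Y):=f^*_{i^*}(Y)-P(\sigma_{i^*}(t^*),Y)
\]
is non-zero.

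Let $(z,g,f_0,f_1,f_2)$ be a common neighbour of $v^1,\dots,v^w,v^*$. By \eqref{eq:adj}, $g(t^j)=f_0^j(z)=P(t^j,z)$ for all $j\in[w]$, so $g=P(X,z)$. Adjacency to $v^*$ then gives $E(z)=0$, which leaves fewer than $w$ choices for $z$. The value $z$ determines $g$ and the colour $t=\chi(z)$. It also determines each $f_i$, because $f_i(z^j)=g^j(\sigma_i(t))$ at the $w$ points $z^1,\dots,z^w$, which are distinct since their images under $\chi$ are.
\end{proof}

\paragraph*{Step 3: sampling.}
Keep each vertex of $G^*$ independently with probability $\pi:=q^2/|\KK|$, and let $G$ be the subgraph induced by the kept vertices. Say that a set $T$ of vertices of $G^*$ {\em pins} a vertex $v\notin T$ if the neighbours of $v$ in $T$ have more than $\Delta$ colours.

\begin{lemma}\label{lem:pin}
If $\Gamma$ has no $\kappa$-clique, then with probability $1-o(1)$ every set $T$ of at most $q$ vertices of $G^*$ pins at most $12w|T|$ vertices of $G$.
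\end{lemma}
\begin{proof}
The empty set pins nothing. Fix $T$ with $|T|=r\in[q]$. It has at most $q^{w+1}$ non-empty subsets of size at most $w+1$. By Lemma~\ref{lem:common}, it therefore pins at most $L:=wq^{w+1}$ vertices of $G^*$. Since $\log(q^2L)=\mathcal{O}(\lambda^{1/4}\log\lambda)$, \eqref{eq:field} gives $\pi L\le|\KK|^{-1/2}$ for large $\nu$. The probability that at least $12wr$ of the pinned vertices are kept is thus at most $(\pi L)^{12wr}\le|\KK|^{-6wr}$. There are at most $|\KK|^{5wr}$ choices for $T$, and $\sum_{r\ge1}|\KK|^{-wr}=o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Suppose that $\Gamma$ has a $\kappa$-clique, and let $P$ be a table passing every element of $\FF$. Each $z\in\KK$ gives a vertex of $G^*$ with column $P(X,z)$ and rows $P(\sigma_i(\chi(z)),Y)$. Any two of these vertices with distinct colours satisfy \eqref{eq:adj}. There are $|\KK|/q$ of them in each colour, so the probability that some colour loses all of them is at most $q\,e^{-\pi|\KK|/q}=q\,e^{-q}$. This proves (i).

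Suppose now that $\Gamma$ has no $\kappa$-clique and that the conclusion of Lemma~\ref{lem:pin} holds. Put $D:=192w(\Delta+1)=\mathcal{O}(\lambda^{7/4})$. As $D\le\lambda^2$ for large $\nu$, it suffices to show that $G$ is $D$-sparse.

Assume that $C$ is a non-empty set of at most $q$ vertices of $G$, each of which has neighbours of more than $D$ colours in $C$. Form $T\subseteq C$ by including each vertex independently with probability $1/(48w)$. For $v\in C$, fix $D$ neighbours in $C$ with distinct colours. The number of them that fall in $T$ has mean $4(\Delta+1)$ and variance at most its mean. By Chebyshev's inequality, it exceeds $\Delta$ with probability at least $1/2$. Independently, $v\notin T$ with probability at least $3/4$. So $T$ pins at least $3|C|/8$ vertices of $C$ in expectation, whereas $12w|T|$ has expectation $|C|/4$. Some choice of $T$ therefore contradicts Lemma~\ref{lem:pin}. This proves (ii).
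\end{proof}

\begin{remark}[Dense binary constraints]
View the colours as variables, the vertices as their values, and adjacency as a constraint on each pair of variables. In case (i) all $\binom q2$ constraints can be satisfied, and in case (ii) at most $q\lambda^2\le q^{1+2/c}$. Thus, binary constraint satisfaction with $q$ variables has no polynomial-time $q^{1-\epsilon}$-approximation, unless W[1] has randomized fixed-parameter algorithms. Dinur and Manurangsi \cite{DM18} had derived a gap of $q^{1-o(1)}$ from the Exponential Time Hypothesis.
\end{remark}

\subsection{The lower bounds}

\begin{theorem}\label{thm:w1}
Fix $k\ge2$, $\epsilon>0$ and an effective class $\LL$ of non-increasing latencies. Unless W[1] has randomized fixed-parameter algorithms, \minpot\ has no $\rho_k(\tilde\LL,n)/n^\epsilon$-approximation algorithm on games of size at most $k$, even if all resources have the same latency function from $\LL$.
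\end{theorem}
\begin{proof}
We use such an algorithm to solve an instance $(\Gamma,\kappa)$ of \clique, with $\kappa\ge2$ and $\nu$ large. If $\kappa>\lambda^{1/24}$, then $\nu<2^{\kappa^{24}}$, and exhaustive search takes time $2^{\mathcal{O}(\kappa^{25})}$.

Otherwise, let $n:=\lambda^{\lceil2k/\epsilon\rceil}$ and apply Theorem~\ref{thm:gap} with $c:=\lceil2k/\epsilon\rceil+1$, so that $kn\le q$. Compute $\ell\in\LL$ with $\rho_k(\tilde\ell,n)\ge\rho_k(\tilde\LL,n)/2$, and build the game of Lemma~\ref{lem:game} with $h=\tilde\ell$. It has $n'\in[n/2^k,n]$ players. For large $\nu$, the ratio of the algorithm on this game is at most
\[
\frac{\rho_k(\tilde\LL,n')}{(n')^\epsilon}\le\frac{2^{k\epsilon+1}\rho_k(\tilde\ell,n)}{\lambda^{2k}}<\frac{\rho_k(\tilde\ell,n)}{k(2\lambda^2)^{k-1}}=:\gamma .
\]
The returned state therefore has potential less than $\gamma\theta$ if $G$ is full, and at least $\gamma\theta$ if $G$ is $\lambda^2$-sparse. This decides the instance in polynomial time, with error probability $o(1)$.
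\end{proof}

Under SPCH, the graphs of \cite{MRS21} can replace those of Theorem~\ref{thm:gap}. Their sparsity parameter does not depend on $q$, which removes the factor $n^\epsilon$. The proof is in Appendix~\ref{app:spch}.

\begin{theorem}\label{thm:spch}
Fix $k\ge2$ and any class $\LL$ of non-increasing latencies. Under SPCH, \minpot\ has no $o(\rho_k(\tilde\LL,n))$-approximation algorithm on games of size at most $k$, even if all resources have the same latency function from $\LL$.
\end{theorem}

\section{The approximation factor in cost-sharing games}\label{sec:values}

We now evaluate the factor and draw three consequences. The proofs are in Appendix~\ref{app:values}.

\begin{proposition}\label{prop:values}
For every $k\ge2$, the classes in Table~\ref{tab:summ} are effective and $\rho_k(\tilde\LL,n)$ has the stated order of growth.
\end{proposition}

If the total cost $x\,\ell(x)$ of a resource is non-decreasing, then $\ell$ is itself a share function, and our arguments apply to the social cost.

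\begin{corollary}\label{cor:sc}
Let $\LL$ be a class of non-increasing latencies for which $x\,\ell(x)$ is non-decreasing. Then Theorems~\ref{thm:alg}, \ref{thm:w1} and~\ref{thm:spch} hold for \mincost, with $\ell$ and $\LL$ replacing $\tilde\ell$ and $\tilde\LL$, also in the definition of an effective class. For fair cost sharing, $\rho_k(\LL,n)=\Theta(n^{1-1/k})$.
\end{corollary}

For fair cost sharing, the potential can thus be approximated better than the social cost by a logarithmic factor. This is precisely the factor that selfish moves may lose.

\begin{corollary}\label{cor:dyn}
In fair cost-sharing games of fixed size $k\ge2$, one can compute in polynomial time a state $\bs$ such that every state reachable from $\bs$ by improving moves has social cost $\mathcal{O}(n^{1-1/k})$ times the optimum. Under SPCH, ratio $o(n^{1-1/k})$ cannot be guaranteed in polynomial time even for $\bs$ itself.
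\end{corollary}

Finally, when the size is unrestricted, essentially nothing is gained by coordinating the players.

\begin{corollary}\label{cor:unb}
In games of any size, letting each player $i$ minimize $\sum_{r\in\bs_i}\ell_r(1)$ approximates \minpot\ within $\max_r\tilde\ell_r(1)/\tilde\ell_r(n)\le n$. Unless W[1] has randomized fixed-parameter algorithms, no polynomial-time algorithm improves this ratio by a factor $n^\epsilon$, for any $\epsilon>0$. This holds even if all resources have the same fixed non-increasing latency, provided that its values on $[n]$ are computable in time polynomial in $n$.
\end{corollary}

\section{Conclusion}

For non-increasing latencies and fixed size $k\geq 2$, the quantity \eqref{eq:rho} governs the approximability of Rosenthal's potential as a function of the number of players. It does so up to a constant under SPCH and, for effective classes, up to $n^\epsilon$ if W[1] has no randomized fixed-parameter algorithms.

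We do not obtain these lower bounds from P $\neq$ NP. Our hard games have far more resources than players, so the best ratio as a function of the number of resources is a separate question. Randomness enters Theorem~\ref{thm:gap} only through the sampling of vertices, and an explicit substitute for this step would base Theorem~\ref{thm:w1} on FPT $\ne$ W[1]. It would also be interesting to achieve the guarantee of Theorem~\ref{thm:alg} in time polynomial in $k$.

\appendix
\section{Appendix}

\subsection{Missing proof of Section~\ref{sec:hard}}\label{app:spch}

The {\em randomized graph product} of a graph $\Gamma$, with parameters $M$ and $p$, has $M$ vertices. Each is obtained by drawing $p$ vertices of $\Gamma$ independently and uniformly, and two of them are adjacent if the union of the drawn sets is a clique of $\Gamma$.

\begin{fact}[{\cite[Lemmas 4 and 5 of the arXiv version]{MRS21}}]\label{fact:mrs}
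Let $\delta\in(0,1)$, $p\ge s\ge20$, $\nu^{0.99\delta}\ge sp$ and $10s\,\nu^{(1-\delta)p}\le M\le1000s\,\nu^{(1-\delta)p}$. If the $\nu$-vertex graph $\Gamma$ has a clique of size $\lceil\nu^\delta\rceil$, then the product has an $s$-clique with probability at least $0.9$. If $\Gamma$ is drawn from $G(\nu,1/2)$, then with probability at least $0.9$ every set $C$ of at most $s$ vertices of the product spans at most $|C|\cdot10^7\log\nu/(p\delta^2)$ edges.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:spch}]
Suppose that there is an $\alpha(n)$-approximation algorithm with $\alpha(n)=o(\rho_k(\tilde\LL,n))$. Let $\delta$ and $\eta$ be as in SPCH, let $\zeta>0$ be a small constant, and put $D:=\lceil 2\cdot10^7/(\zeta\delta^2)\rceil$. Choose a constant $n\ge20$ such that
\[
\alpha(n')<\frac{\rho_k(\tilde\LL,n')}{2k(2D)^{k-1}}\qquad\text{for all }n'\ge n/2^k,
\]
and choose $\ell\in\LL$ with $\rho_k(\tilde\ell,n)\ge\rho_k(\tilde\LL,n)/2$. Its values on $[n]$ are constants, so no computability condition is needed. Put $q:=kn$.

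Given a graph $\Gamma$ on $\nu$ vertices, form its product with $s:=q^2$, $p:=\lceil\zeta\log\nu\rceil$ and an integer $M$ in the range of Fact~\ref{fact:mrs}. The other hypotheses of the fact hold for large $\nu$. Colour the vertices independently and uniformly with $q$ colours, obtaining a graph $G$.

If $\Gamma$ has a planted clique, then $G$ is full with probability at least $0.9-qe^{-q}>2/3$, since an $s$-clique misses a given colour with probability at most $e^{-q}$. If $\Gamma$ is drawn from $G(\nu,1/2)$, then with probability at least $0.9$ every non-empty set of at most $q$ vertices has average degree at most $D$, so $G$ is $D$-sparse.

Apply Lemma~\ref{lem:game} with $h=\tilde\ell$. By the choice of $n$ and the monotonicity of $\rho_k$, the ratio of the algorithm on the resulting game is less than $\rho_k(\tilde\ell,n)/(k(2D)^{k-1})$, so it distinguishes the two cases. The total time is $\nu^{\mathcal{O}(\zeta\log\nu)}$ for large $\nu$, where the hidden constant depends only on $k$ and on the algorithm. For $\zeta$ small enough, this contradicts SPCH.
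\end{proof}

\subsection{Missing proofs of Section~\ref{sec:values}}\label{app:values}

\begin{proof}[Proof of Proposition~\ref{prop:values}]
Every pair $(x,y)$ in \eqref{eq:rho} satisfies $y/x\le(n/x)^{1-1/k}$. All lower bounds come from $x=1$ and $y=y_0:=\lfloor n^{1-1/k}\rfloor$.

For arbitrary latencies, \eqref{eq:share} gives $\rho_k\le n^{1-1/k}$. The unit fixed charge has $\tilde\ell(x)=1/x$ and gives $\rho_k\ge y_0\ge n^{1-1/k}/2$, which also shows that this class is effective. Each of the other classes consists of the multiples of one polynomial-time computable function. It is therefore effective, and we may take $c=1$.

For fair cost sharing, $\tilde\ell(x)=H_x/x$. For a given $x$, the best $y$ is the largest admissible one, and it satisfies $H_y\ge\ln(y+1)\ge\frac12\ln n$. As $H_x\le2\sqrt x$ and $y/x\le n^{1-1/k}/\sqrt x$, we get $y_0/H_{y_0}\le\rho_k\le4n^{1-1/k}/\ln n$ for $n\ge2$.

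For $\ell(x)=1/\lceil x^\beta\rceil$, we have $x^{-\beta}/2\le\tilde\ell(x)\le x^{-\beta}/(1-\beta)$. Hence $\tilde\ell(x)/\tilde\ell(y)=\Theta((y/x)^\beta)$, and the claim follows.

For $\ell(x)=1/\lceil\log(x+1)\rceil$, splitting the sum at $\sqrt x$ gives $\ell(x)\le\tilde\ell(x)\le x^{-1/2}+1/\log(\sqrt x+1)$. Hence $\rho_k$ lies between $1/\tilde\ell(y_0)$ and $1/\tilde\ell(n)$, both of which are $\Theta(\log n)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sc}]
The proofs of the three theorems use only that the objective has the form $\Psi$ for some share functions, and $\Psi=\SC$ when $h_r=\ell_r$. The value of $\rho_k$ for $h(x)=1/x$ was computed in the previous proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dyn}]
In fair cost sharing, $\SC\le\Phi\le H_n\cdot\SC$ at every state. Let $\bs$ be the output of Theorem~\ref{thm:alg}, let $\bs'$ be reachable from it by improving moves, and let $\mathbf{o}$ be a social optimum. Then
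\[
\SC(\bs')\le\Phi(\bs')\le\Phi(\bs)\le12k^2\rho_k(\tilde\LL,n)\,\Phi(\mathbf{o})\le12k^2\rho_k(\tilde\LL,n)\,H_n\cdot\SC(\mathbf{o}),
\]
and $\rho_k(\tilde\LL,n)H_n=\mathcal{O}(n^{1-1/k})$ by Proposition~\ref{prop:values}. The lower bound is contained in Corollary~\ref{cor:sc}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:unb}]
Let $\rho_\infty:=\max_r\tilde\ell_r(1)/\tilde\ell_r(n)$, which is at most $n$ by \eqref{eq:share}. If $\bs$ is the described state and $\bs^*$ is optimal, then
\[
\Phi(\bs)\le\sum_{i\in N}\sum_{r\in\bs_i}\ell_r(1)\le\sum_{i\in N}\sum_{r\in\bs_i^*}\ell_r(1)\le\rho_\infty\,\Phi(\bs^*).
\]
Now let all resources have latency $\ell$, and fix $k\geq 2$ with $k>2/\epsilon$. By \eqref{eq:share}, $\tilde\ell(\lfloor n^{1-1/k}\rfloor)\le2n^{1/k}\tilde\ell(n)$, so $\rho_\infty\le2n^{1/k}\rho_k(\tilde\ell,n)$. Hence $\rho_\infty/n^\epsilon\le\rho_k(\tilde\ell,n)/n^{\epsilon/2}$ for large $n$, and Theorem~\ref{thm:w1} applies with $\LL=\{\ell\}$.
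\end{proof}

\end{document}
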